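# Lifted Variable Elimination: Group Counting and Completeness for Nested Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted variable elimination (LVE) is known to run in time polynomial in the domain sizes on every fixed model with at most two logical variables per parfactor. We extend this result in two steps. First, we introduce an operator called *group counting*, and prove that it makes LVE complete for the class of *nested* parfactor models. This class is decidable and places no bound on arities, on the number of logical variables, or on the number of domains. Second, we prove that, unless #P₁ ⊆ FP, it is the largest liftable class that can be defined from the *core* of a model, a graph recording which atoms on two or more objects are linked by parfactors. The core of every non-nested model is also the core of a model for which inference is #P₁-hard.

## 1 Introduction

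A probabilistic logical model describes a large graphical model by a few templates. Lifted inference uses the symmetry of this description to avoid grounding it [3, 10, 11]. Van den Broeck [17] called an algorithm *domain-lifted* if it runs in time polynomial in the domain sizes, and gave such an algorithm for all models with two logical variables (logvars) per formula. Taghipour, Fierens, Van den Broeck, Davis and Blockeel [14] added the group inversion operator to *lifted variable elimination* (LVE). Their main theorem is that LVE then becomes complete for 2-logvar models. They also proved completeness for models with at most one logvar per atom.

Much later work keeps two logvars and adds quantifiers, counting or axioms [9, 15, 18]. Some three-logvar sentences are #P₁-hard [1], so models with more logvars must be restricted. Two known restrictions allow arbitrary potentials. One is the existence of a liftable first-order decomposition tree (FO-dtree) [13]. The other is the uniformity condition of Kuusisto and Lutz [7], under which all atoms of a formula that have several logvars have the same ones. Further classes are liftable because their formulas are hard clauses of special forms [1, 5].

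We ask how far completeness extends when the potentials are arbitrary. Our main result is that a new operator, *group counting*, makes LVE complete for all *nested* parfactor models. These include both classes of [14] and the uniform models. They also include models that are not uniform and have no liftable FO-dtree. Our second result is a converse. Nestedness depends only on a graph that we call the core of the model, and every non-nested core belongs to some #P₁-hard model. Both results allow any number of disjoint domains, repeated predicates, constants and inequality constraints.

Section 2 fixes the representation and Section 3 defines nested models. Section 4 presents the operator, Section 5 gives the completeness results, and Section 6 concludes.

## 2 Representation

We use the parfactor models of [11, 14], without counting formulas. There are finitely many pairwise disjoint *domains* of objects. Each logvar and each argument position of a predicate belongs to one domain, and all substitutions and maps below respect domains. Each predicate has a finite range. A ground atom is a random variable (*randvar*), and a *world* assigns a value to every ground atom.

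A *parfactor* $g$ consists of:

- a set of logvars, some of which may occur in no atom;
- a conjunction of inequalities, each between a logvar and another logvar or a constant;
- a list of atoms;
- a potential $\phi_g$ with nonnegative rational values.

A *model* $G$ is a finite set of parfactors. The constants occurring in $G$ are *named* objects, and all other objects are *anonymous*. For complexity purposes $G$ is fixed and the domain sizes are given in unary.

In a world, let the *count* $n_{g,v}$ be the number of groundings of $g$ that satisfy the constraint and whose atoms take the tuple of values $v$. The probability of the world is proportional to its weight $\prod_{g,v}\phi_g(v)^{n_{g,v}}$. The *count table* $T_G$ maps each vector $s$ to the number of worlds whose counts are $s$. It is an unweighted form of Kuželka's count distribution [8]. The table has polynomially many nonzero entries, and the partition function is

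$$Z=\sum_s T_G(s)\prod_{g,v}\phi_g(v)^{s_{g,v}}. \tag{1}$$

## 3 Nested Models

To describe the structure of a model independently of the domain sizes, we give each domain infinitely many anonymous objects. The *scope* $sc(A)$ of a ground atom $A$ is the set of its anonymous objects.

Two logvars of a parfactor are *tied* if they occur in a common atom or a common inequality. A grounding is *regular* if, for each anonymous object, the logvars sent to that object form a connected set in the graph of ties. For instance, every injective grounding is regular. A regular grounding need not satisfy the constraint, because we will remove inequalities by inclusion–exclusion.

**Definition 1 (Link graph).** The vertices of the *link graph* of $G$ are the ground atoms. Two atoms are adjacent if they are equal or occur together in a regular grounding of a parfactor. The *core* is the subgraph induced by the atoms whose scope has at least two elements.

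**Definition 2 (Nested model).** Let $y,z\in sc(A)$ be distinct. We say that $y$ *escapes from* $z$ at $A$ if the link graph has a walk $A=A_0,\dots,A_m$ such that

1. $A_0,\dots,A_{m-1}$ contain both $y$ and $z$;
2. $A_m$ contains $y$ but not $z$;
3. $sc(A_m)\not\subseteq sc(A)$.

The atom $A$ is a *fork* if two of its objects escape from each other at $A$. A model is *nested* if it has no fork.

Every such walk lies in the core, so nestedness depends only on the core. It is also decidable. If parfactors have at most $\ell$ logvars, a walk can be renamed step by step to use only $\ell$ objects per domain outside $sc(A)$. It therefore suffices to search the finite link graph on $2\ell$ anonymous objects per domain.

**Example 1.** Call a model *uniform* if, in each parfactor, all atoms with at least two logvars have the same logvars. Adjacent atoms of the core then have equal scopes, so nothing escapes and the model is nested. Both classes of [14] are uniform. □

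**Example 2.** Take five domains, of students, courses, teachers, inspectors and boards, and the parfactors

$$\phi_1(Takes(S,C),Teaches(T,C),Audits(I,S,C,T)),\qquad \phi_2(Audits(I,S,C,T),Reports(I,B)).$$

An inspector escapes from any other object in its atom, and a course escapes from a student or a teacher. There are no other escapes, so the model is nested. □

**Example 3.** Over one domain, let $B(V,X,Y)$ mean that $V$ believes that $X$ likes $Y$. In the unconstrained parfactor $\phi(B(V,X,Y),B(V,Y,X),B(V,X',Y'))$, only the first argument of an atom can escape. This model is nested too. □

**Example 4.** The *chain model* has four domains and the parfactors

$$\phi_1(R(X,Y),S(Y,Z)),\qquad \phi_2(S(Y,Z),T(Z,W)).$$

Each parfactor alone is nested. Together they make $S(y,z)$ a fork. □

## 4 A New Operator: Group Counting

Group counting combines the permutation groups of group inversion [14] with the histograms of counting formulas [10]. It creates randvars whose ranges grow with the domains, so we first introduce a representation that accommodates them.

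### 4.1 Counting Systems

A *counting system* has finitely many predicates and no constants. The range of a predicate is a finite set of vectors in $\mathbb N^d$, for a fixed $d$, and each value has a nonnegative integer weight. There are two kinds of predicates.

- The values of a *light* predicate are the unit vectors, all of weight 1.
- The range and weights of a *heavy* predicate are part of the input. Its values are listed with entries in unary.

A ground atom is *proper* if its arguments are distinct. A world assigns a value to each proper atom, and its weight is the product of the weights of these values. Improper atoms always evaluate to the zero vector.

A *term* is a sum, over all groundings of a fixed set of logvars, of a fixed product of coordinates of atoms. A term in which an atom repeats a logvar is zero, and we always discard it. A *statistic* is a fixed integer linear combination of terms. The system has a finite list of statistics. Its *table* maps each vector $s$ to the total weight of the worlds in which the statistics equal $s$.

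The link graph of a system is defined as before, with terms in place of parfactors. Improper atoms are vertices too. We define nestedness as before, with one change: **condition 3 of Definition 2 is also met when $A_m$ is heavy.**

**Lemma 1.** *For every nested model $G$ there is a nested counting system with only light predicates whose table, over the anonymous objects, is $T_G$.*

The proof is in Appendix C.

### 4.2 Group Counting: Principle

Consider eliminating $Audits$ in Example 2. Fix an inspector $i$. The counts depend on the randvars $Audits(i,s,c,t)$ only through a few sums over the triples $(s,c,t)$. The number of assignments that give these sums prescribed values depends on $Takes$ and $Teaches$ only through their joint histogram over the triples.

We can therefore replace all these randvars by a single heavy randvar $H(i)$, which stores the sums and a *guess* of the histogram. One extra statistic verifies the guesses of all inspectors at once. It is a random linear combination of their errors, as in Freivalds' test [4], and we sum over all choices of its coefficients. This check keeps the system nested, so the operator can be applied again.

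### 4.3 The Group Counting Operator

**In- and output.** The operator takes a counting system whose largest arity is $k\ge1$. It removes at least one predicate of arity $k$. It adds one heavy predicate of smaller arity and one statistic.

**Precondition.** The system is nested.

**Step 1 (partition).** Choose a proper atom $A$ of arity $k$, and put $P=sc(A)$. Every atom whose scope contains $P$ is proper and has scope exactly $P$. Let $C$ be the finite set of atoms reachable from $A$ through atoms with scope $P$.

A *neighbour* is an atom outside $C$ that is adjacent to an atom of $C$. It is *inner* if it is light and its scope is contained in $P$, and *outer* otherwise. Let $I$ be the finite set of proper inner neighbours.

The sets $sc(B)\cap P$, for outer neighbours $B$, are proper subsets of $P$. They form a chain under inclusion. Otherwise there would be $y,z\in P$ and outer neighbours $B,B'$ such that $B$ contains $y$ but not $z$, and $B'$ contains $z$ but not $y$. Walks through $C$ to $B$ and to $B'$ would then make $A$ a fork. Let $Q\subsetneq P$ be the largest set in the chain, or $\emptyset$ if there is no outer neighbour.

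Let $\Gamma$ be the group of permutations $\gamma$ of $P$ with $\gamma C=C$. The link graph is invariant under renaming objects, so $\gamma Q=Q$ and $\gamma I=I$. Let $\Delta$ be the group of restrictions $\gamma|_Q$, and let $\Gamma_0\le\Gamma$ be the subgroup that fixes $Q$ pointwise.

Below, $p$ and $q$ denote maps from $P$ and $Q$ to objects, and $p\supseteq q$ means that $p$ extends $q$. For injective $p$ we call $pC$ a *block*. By invariance, the blocks partition the proper atoms of the predicates occurring in $C$, and $pC=p'C$ holds exactly when $p'\in p\Gamma$. These are the predicates that we eliminate.

**Step 2 (factor).** Read the logvars of a term as distinct objects. Its atoms are then pairwise adjacent. Let $p_1C,\dots,p_mC$ be the distinct blocks that contain an atom of the term, and put $U_i=p_i(P\setminus Q)$.

By the choice of $Q$, an atom of the term that meets $U_i$ lies in $p_i(C\cup I)$. For $j\ne i$, no atom of $p_jC$ lies there, so $U_i$ is disjoint from $p_j(P)$. In particular, no atom meets two of the sets $U_i$. Summing first over the logvars in each $U_i$ turns the term into

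$$\sum_\theta \theta\mu_0\prod_{i=1}^m F_{\mu_i}(\theta p_i|_Q),\qquad\text{where } F_\mu(q)=\sum_{p\supseteq q}p\mu. \tag{2}$$

Here $\theta$ grounds the remaining logvars, and $\mu_0$ contains no eliminated predicate. Each $\mu_i$ with $i\geq 1$ is a product of coordinates of atoms in $C\cup I$, and $p\mu$ is the value of $\mu$ after substitution by $p$. Each such $\mu_i$ contains an atom of $C$, so only injective $p$ contribute to $F_{\mu_i}$. Let $\mathcal M$ be the finite set of all these $\mu_i$, over all terms.

**Step 3 (count).** A *type* $\tau$ is an assignment of values to $I$. In a world, the type of an injective $p$ gives each $B\in I$ the value of $pB$. The group $\Gamma_0$ acts on the types. Let $\mathcal O$ be its set of orbits, which has fixed size because inner neighbours are light. For $o\in\mathcal O$, let $c_o(q)$ be the number of injective $p\supseteq q$ whose type is in $o$.

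With indeterminates $t_{\mu,\delta}$ for $\mu\in\mathcal M$ and $\delta\in\Delta$, define

$$\Phi_\tau(t)=\sum_{v}\mathrm{wt}(v)\prod_{\mu\in\mathcal M}\prod_{\gamma\in\Gamma}t_{\mu,\gamma|_Q}^{\,(\gamma\mu)(v,\tau)}. \tag{3}$$

The sum is over assignments $v$ to $C$, the factor $\mathrm{wt}(v)$ is the weight of $v$, and the exponent is the value of $\gamma\mu$ under $v$ and $\tau$. Applying an element of $\Gamma_0$ to $\tau$ only reindexes the sum over $v$ and the product over $\gamma$. We may thus write $\Phi_o$ for $o\in\mathcal O$.

**Step 4 (replace).** Let $b\ge1$ be an upper bound, polynomial in the input size, on all values $F_\mu(q)$ and $c_o(q)$. Let $N$ be the least prime above $|\Gamma|b$. Introduce a heavy predicate $H$ with one argument for each element of $Q$, so that its ground atoms are $H(q)$. Its coordinates are

$$a\in\{0,1\},\qquad h_o,\ f_{\mu,\delta}\in\{0,\dots,b\},\qquad r_*,\ r_o\in\{0,\dots,N-1\}.$$

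The bit $a$ will select one representative of each orbit $q\Delta$. A value with $a=1$ has as its weight the coefficient of $t^f$ in $\prod_o\Phi_o^{h_o}$. A value with $a=0$ has weight 1 if $h$ and $f$ are zero, and weight 0 otherwise.

In (2), replace each $F_\mu(q)$ by $\sum_{\delta\in\Delta}f_{\mu,\delta}(q\delta^{-1})$, and expand the result into terms. Remove the eliminated predicates. Finally, define the *errors*

$$e_*(q)=\sum_{\delta\in\Delta}a(q\delta)-1,\qquad e_o(q)=|\Gamma_0|\,h_o(q)-a(q)\,c_o(q),$$

and append the *check*

$$\sum_q\Big(r_*(q)e_*(q)+\sum_{o\in\mathcal O}r_o(q)e_o(q)\Big). \tag{4}$$

The check is a statistic. The indicator of a type is a product of coordinates of light atoms. The indicator that $p$ is injective is a product of factors $1-[X=Y]$, which we expand by identifying logvars.

**Theorem 1.** *Applied to a fixed nested counting system, group counting runs in polynomial time and returns a nested counting system whose predicates and statistics do not depend on the input. If $\nu$ is the number of injective maps $q$, the old table $T$ and the new table $T'$ satisfy*

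$$T(s)=\frac{\sum_{j\equiv0}T'(s,j)-\sum_{j\equiv1}T'(s,j)}{N^{\nu(|\mathcal O|+1)}\;|\Delta|^{\nu/|\Delta|}}, \tag{5}$$

*where $j$ is the value of the check and the congruences are modulo $N$.*

The proof is in Appendix A.

## 5 Completeness Results

Following [17], an algorithm is *complete* for a class of models if it is domain-lifted for each model in the class, each ground query and each fixed set of ground evidence. We write FOVE$^\#$ for LVE by repeated group counting, as specified in the next proof.

### 5.1 Main Result: Completeness for Nested Models

**Theorem 2.** *FOVE$^\#$ is a complete domain-lifted algorithm for nested models. For each fixed nested model, it also computes the entire count table in time polynomial in the domain sizes.*

*Proof.* It suffices to compute the total weight of the worlds that satisfy a fixed conjunction of assignments to ground atoms. A conditional probability is a ratio of two such weights.

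*Step 1.* We express the conjunction through counts. Suppose that it mentions the anonymous objects $c_1,\dots,c_t$. For each domain, add a unary label predicate $L$ with range $\{0,\dots,t\}$ and a parfactor on $L(X)$. For each atom of the conjunction, replace every $c_i$ in it by a logvar $X_i$, and add a parfactor on this atom and the corresponding atoms $L(X_i)$. The new parfactors have potential 1, and their constraints only exclude named objects.

The core is unchanged, so the model is still nested. Its counts tell whether each label $i\ge1$ is carried by exactly one anonymous object, lying in the domain of $c_i$. We call such a labelling *admissible*. The counts also tell whether the conjunction holds for the labelled objects.

*Step 2.* We convert the model by Lemma 1 and apply group counting until every predicate has arity 0. By Theorem 1, the precondition holds each time. Each application lowers either the largest arity or the number of predicates of that arity. So the process stops, after a number of applications that does not depend on the domain sizes.

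*Step 3.* The last system has a fixed number of randvars, each with a range of polynomial size. We compute its table by enumeration, and recover the earlier tables in reverse order by (5).

*Step 4.* We evaluate (1) over the entries in which the labelling is admissible and the conjunction holds. By symmetry, every admissible labelling contributes the required weight, so we divide by the number of these labellings.

*Complexity.* The algorithm is a fixed number of polynomial-time stages. Steps 2 and 3, applied to $G$ itself, give $T_G$. □

### 5.2 Importance of the Result

By Example 1, Theorem 2 covers both classes of [14], and the uniform models that underlie [7]. The models of Examples 2 and 3 are not uniform.

The model of Example 2 also has no liftable FO-dtree. The clusters of such a tree may only contain atoms with at most one logvar [13]. Separating the two parfactors puts $Audits$ in the root cluster. Decomposing on a logvar puts there a 2-logvar atom that lacks this logvar, and every logvar is missing from some such atom.

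Since Theorem 2 gives the count table, it also permits arbitrary polynomial-time constraints or weights on the counts, such as cardinality constraints. The chain condition in Step 1 of the operator resembles the definition of hierarchical queries [2], but it places no restriction on inner neighbours.

Our second result shows that no weaker condition on the core suffices. Recall that #P₁ is the class of #P functions with unary input [16].

**Theorem 3.** *Let $G$ be a model that is not nested. There is a model $G'$ with the same core as $G$, with all potential values in $\{1,2\}$, and with a Boolean ground atom $Sw$, for which the following problem is #P₁-hard under polynomial-time Turing reductions: given $n$ in unary, compute the marginal of $Sw$, without evidence, when every domain has size $n$.*

The proof is in Appendix B. Consider any class of models in which membership depends only on the core. If #P₁ ⊄ FP, Theorems 2 and 3 show that **the class has a complete domain-lifted algorithm if and only if all its models are nested.**

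Theorem 3 does not say that $G$ itself is hard. The model $G'$ has different ranges and additional parfactors, which use 0- and 1-logvar atoms and extra logvars. Special potentials can make a non-nested model tractable. For example, the conjunctive query $R(X,Y),S(Y,Z),T(Z,W)$ is γ-acyclic and hence liftable [1]. Results that depend on particular clauses or axioms [1, 5, 15] therefore complement Theorem 2.

## 6 Conclusion

Group counting extends the completeness of LVE from 2-logvar models to all nested models. Unless #P₁ ⊆ FP, no larger class defined by the core has a complete domain-lifted algorithm. The degree of our polynomial bound depends on the model and can be large. Reducing it is a natural next question.

# Appendix

## A Proof of Theorem 1

**Running time.** The sets $C,I,\Gamma,\mathcal M,\mathcal O$ and all the new terms depend only on the predicates and statistics of the system. The sum in (3) has polynomially many summands. Each $\Phi_o$ has a fixed number of variables, polynomial degree, and coefficients of polynomial length. The same holds for each product $\prod_o\Phi_o^{h_o}$ with all $h_o\le b$. The range and weights of $H$ can therefore be listed in polynomial time.

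**Correctness.** Fix the values of all surviving atoms. This fixes all types and all numbers $c_o(q)$.

For injective $q$, call the set of blocks $pC$ with $p\supseteq q$ the *family* of $q$. The families of $q$ and $q'$ are equal if $q'\in q\Delta$, and disjoint otherwise. Each block in the family of $q$ arises from exactly $|\Gamma_0|$ maps $p\supseteq q$, and the types of these maps lie in one orbit.

Choose one such $p$ for each block of the family. The injective extensions of $q\delta$ are exactly the maps $p\gamma$ with $p$ chosen and $\gamma|_Q=\delta$. Hence

$$F_\mu(q\delta)=\sum_{p\text{ chosen}}\ \sum_{\gamma|_Q=\delta}p(\gamma\mu).$$

Different blocks have disjoint randvars, and (3) is the generating polynomial for the contribution of one block. Consider the assignments to the family for which $F_\mu(q\delta)=f_{\mu,\delta}$ for all $\mu,\delta$. Their total weight is therefore

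$$[t^f]\prod_o\Phi_o^{\,c_o(q)/|\Gamma_0|}. \tag{6}$$

Now consider the assignments of nonzero weight to the coordinates $a,h,f$ for which the errors vanish at every injective $q$. Such an assignment selects one $q$ with $a(q)=1$ in each orbit of $\Delta$. The action of $\Delta$ on injective maps is free, so there are $|\Delta|^{\nu/|\Delta|}$ possible selections.

At an unselected $q$, both $h$ and $f$ are zero. At a selected $q$ we have $h_o=c_o(q)/|\Gamma_0|$, so the vector $f$ has weight (6). Moreover, the expression that replaces $F_\mu(q\delta)$ evaluates to $f_{\mu,\delta}(q)$. Thus, for each selection, the rewritten statistics have the same weighted distribution as the old ones.

It remains to sum over the $\nu(|\mathcal O|+1)$ coordinates $r$, which affect only the check (4).

- If all errors vanish, the check is 0 for every choice of $r$.
- Otherwise some error is nonzero modulo $N$, since errors have absolute value at most $|\Gamma|b<N$. The check then takes each residue equally often.

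The numerator of (5) cancels the second case and multiplies the first by $N^{\nu(|\mathcal O|+1)}$. Summing over the values of the surviving atoms, with their weights, gives (5).

**Preservation of nestedness.** An object is *fresh* if it differs from all objects considered so far. We start with a property of the old link graph.

> Let $E\in C$ be adjacent to $B$, and let $p$ be any map on $P$, injective or not. Extend $p$ to $sc(B)\setminus P$ by distinct objects outside $p(P)$. Then $pE$ is adjacent to $pB$.

To see this, compose the grounding that witnesses the edge with $p$, sending its other objects to distinct fresh ones. Only objects of $E$ are merged, and these are images of tied logvars. So the composed grounding is regular.

It follows that for every $p$ the set $pC$ is connected, and that $pB$ is adjacent to an atom of $pC$ for every $B\in I$. All atoms of $pC$ have scope $p(P)$.

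If $Q\ne\emptyset$, choose an outer neighbour $B^*$ with $sc(B^*)\cap P=Q$. Given $p,p'\supseteq q$, apply $q$ to $B^*$ and send its other objects to distinct fresh ones. We call the result a *bridge*. It is adjacent to both $pC$ and $p'C$. Its scope consists of $q(Q)$ and possibly some fresh objects, and it is heavy or contains a fresh object.

Next we relate the two link graphs. The only *image* of a surviving atom is the atom itself. The *images* of $H(q)$ are the sets $pC$ with $p\supseteq q$. Every edge between distinct atoms of the new graph is of one of three kinds.

- **(a)** It comes from a rewritten term. Extend the grounding by sending the logvars in the sets $U_i$ to distinct fresh objects. Logvars tied in the new term were tied in the old one, so this is a regular grounding of the old term. Hence the two ends have adjacent images. In any such image $pC$, the objects $p(P\setminus Q)$ are fresh.
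- **(b)** It joins $H(q)$ and $H(q\delta)$. These atoms have the same scope and the same images.
- **(c)** For a single map $p$, both ends are among $H(p|_Q)$ and the atoms $pB$ with $B\in I$. Then $p(P)$ contains both scopes, and $pC$ is an image of, or adjacent to, each end.

Suppose that $y$ and $z$ escape from each other at an atom $A_0$ of the new graph, and fix the two walks. If $A_0$ is a surviving atom, put $A'=A_0$. Otherwise let $A'$ be an atom in an image $pC$ of $A_0$ with $p(P\setminus Q)$ fresh. We show that $y$ escapes from $z$ at $A'$ in the old graph. The same argument applies with $y$ and $z$ exchanged, so $A'$ is a fork, which is a contradiction.

Let $A_0,\dots,A_m$ be the walk by which $y$ escapes. Call an old atom *reached* if it is connected to $A'$ by a walk of old atoms that all contain $y$ and $z$. If $H(q)$ contains $y$ and $z$ and one of its images is reached, then bridges show that all its images are reached. By induction using (a)–(c), all images of $A_0,\dots,A_{m-1}$ are reached.

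The last edge changes the scope, so it is not of kind (b). Three cases remain.

1. *$A_m$ is a surviving atom.* By (a) or (c), it is adjacent to a reached atom. It is heavy or contains an object outside $sc(A_0)$, and such an object is also outside $sc(A')$.
2. *$A_m=H(q)$ and the edge is of kind (a).* A reached atom is adjacent to an atom of an image $pC$ with $p(P\setminus Q)$ fresh. That atom contains $y$ but not $z$. It contains a fresh object because $Q\ne P$.
3. *$A_m=H(q)$ and the edge is of kind (c).* Then $pC$ is reached. Since $y\in q(Q)$, we have $Q\neq\emptyset$, so $pC$ is adjacent to a bridge. The bridge contains $y$ but not $z$, and it is heavy or contains a fresh object.

In each case $y$ escapes from $z$ at $A'$. □

## B Proof of Theorem 3

We use one published hardness result, due to Kuang et al. [6, Definition 3.1 and Lemma 3.2]. It rests on the universal machine of [1].

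> There are a finite set of tiles, horizontal and vertical compatibility relations, and tiles $t_1,\dots,t_4$ for which the following problem is #P₁-hard. Given positive integers $k,l$ in unary, count the tilings of the $L\times L$ grid, where $L=k+l+2$, whose first row is $t_1t_2t_3^kt_4^l$.

We reduce this problem to a problem on 0/1 matrices, then to the chain model, and finally to an arbitrary fork. Notation in this appendix is independent of Section 4.

### B.1 From Tilings to Moments

Consider $c$-tuples of $n\times n$ matrices with entries in $\{0,1\}$. Each row $y$ has a vector $d(y)$ of $c$ row sums, and each column $z$ has a vector $d'(z)$ of $c$ column sums. For multi-indices $\alpha$ with $1\le|\alpha|\le e$, the *moments* are

$$m_\alpha=\sum_y d(y)^\alpha,\qquad m'_\alpha=\sum_z d'(z)^\alpha.$$

The *moment table* gives the number of tuples with each vector of moments.

**Lemma 2.** *For suitable fixed $c$ and $e$, computing the moment table from $n$ in unary is #P₁-hard.*

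*Proof.* For large enough $e$, the table lets us count the tuples that satisfy a fixed number of conditions of two forms:

- an equation between sums, over the rows and over the columns, of polynomials of bounded degree in $d(y)$ and in $d'(z)$;
- an equation $f=0$ of bounded degree that must hold at every row, or at every column. This is the condition $\sum f^2=0$.

The coefficients may be rational and may depend on the input.

**Registers.** A *row register* is a matrix whose column sums appear in no condition. It gives each row a number in $\{0,\dots,n\}$. Column registers are defined in the same way.

Let $u<n$ be a register and let $0\le r<j\le n$. Further registers can hold the quotient and remainder of $u+r$ by $j$, through the equations $u+r=j\kappa+\rho$ and $\rho+\rho'=j-1$. They can also hold the bit $\beta=[u\ge j]$, through the equations

$$\beta^2=\beta,\qquad \sigma=\beta(u-j)+(1-\beta)(j-1-u).$$

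The values of all these new registers are determined by $u$.

**Identifiers.** Let $n=9m$. Take a row register $a$ and a column register $b$, and bound both by $n-1$ using slack registers. We will force both to be bijections onto $\{0,\dots,n-1\}$.

Write $a=ms+i$ with $0\le i<m$, and call $s\in\{0,\dots,8\}$ the *piece* of the row. For $r=0,\dots,8$, put $b^{(r)}=\lfloor(b+r)/9\rfloor$. Impose the following conditions.

- **(I1)** Each piece has $m$ rows. Over these rows, $\sum i$ and $\sum i^2$ are what they would be if $i$ ran through $0,\dots,m-1$.
- **(I2)** For each $r$, the sums of $b^{(r)}$ and of $(b^{(r)})^2$ over the columns are what they would be if $b$ ran through $0,\dots,n-1$.
- **(I3)** For each $s$ and $r$, a separate matrix $M^{s,r}$ has column sums $b^{(r)}$. Its row sum is $n-9(i+1)+r$ in the rows of piece $s$, and 0 in the other rows.

These conditions have the permitted forms, because the indicator of a piece is a polynomial in $s$. Using new matrices, impose them again with rows and columns, and $a$ and $b$, exchanged.

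Let $a_0\le\dots\le a_{n-1}$ and $b_0\le\dots\le b_{n-1}$ be the sorted values, and put

$$E_a=\sum_j(a_j-j)^2,\qquad E_b=\sum_j(b_j-j)^2.$$

We claim that $81E_a\le68E_b$.

Fix $s$ and $r$. Let $i_0\le\dots\le i_{m-1}$ be the values of $i$ in piece $s$, and order the rows and columns of $M=M^{s,r}$ accordingly. For $0\le h<m$ and $0\le j<n$, define

$$u_h=n-9(i_h+1)+r,\qquad v_j=\lfloor(b_j+r)/9\rfloor,\qquad \hat v_h=|\{j:v_j>h\}|.$$

Let $u^*$ and $v^*$ be the vectors obtained when $i_h=h$ and $b_j=j$. Then $0\le v_j,v_j^*\le m$ and $u^*_h=|\{j:v^*_j>h\}|$.

Since $u$ is nonincreasing, the usual Gale–Ryser argument [12] gives

$$\langle u,\hat v\rangle=\sum_j\sum_{h<v_j}u_h\ \ge\ \sum_{j,h}M_{hj}u_h=\|u\|^2. \tag{7}$$

The sum $\sum_{h<v_j}u^*_h$ is a quadratic polynomial in $v_j$, so (I2) gives $\langle u^*,\hat v\rangle=\|u^*\|^2$. By (I1), $\|u\|=\|u^*\|$. Putting $D=\|\hat v\|^2-\|u^*\|^2$, we obtain

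$$\|\hat v-u\|^2\le D,\qquad \|\hat v-u^*\|^2=D,\qquad\text{and hence}\qquad\|u-u^*\|^2\le4D.$$

To bound $D$, put $\varepsilon=v-v^*$. By (I2), $\sum_j\varepsilon_j=0$ and $-2\langle v^*,\varepsilon\rangle=\|\varepsilon\|^2$. Also

$$\|\hat v\|^2=\sum_{j,j'}\min(v_j,v_{j'})=\sum_j(2n-1-2j)v_j,$$

and the same identity holds for $u^*$ and $v^*$. Write $j=9v^*_j+\rho_j+4-r$, where $|\rho_j|\le4$. As $\varepsilon$ has integer entries,

$$D=-2\sum_j j\varepsilon_j=9\|\varepsilon\|^2-2\langle\rho,\varepsilon\rangle\le17\|\varepsilon\|^2.$$

Therefore

$$81\sum_h(i_h-h)^2\le68\|\varepsilon\|^2. \tag{8}$$

The vector $\varepsilon$ depends on $r$ but not on $s$. By Hermite's identity $\sum_{r=0}^8\lfloor(x+r)/9\rfloor=x$, the nine values of $\varepsilon_j$ sum to $b_j-j$. No two of them have opposite signs, so $\sum_r\|\varepsilon\|^2\le E_b$. Each piece has $m$ rows, so $\sum_s\sum_h(i_h-h)^2=E_a$. Summing (8) over $s$ and $r$ and dividing by 9 proves the claim.

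By symmetry, $81E_b\le68E_a$ as well. Thus $E_a=E_b=0$, and $a$ and $b$ are bijections.

Conversely, any two bijections satisfy (I1) and (I2), and the matrix $M_{hj}=[h<v_j]$ satisfies (I3). It is the only solution, because equality holds in (7) and $u$ is now strictly decreasing.

**Comparing multisets.** Let $u,u'\in\{0,\dots,n\}$ be given at each row by polynomials in the registers. Take two new matrices with row sums $u$ and $u'$ and with equal column sums $v$. Require

$$\sum_y u(y)^2=\sum_y u'(y)^2=\sum_z(2b(z)+1)\,v(z).$$

A row with $u$ ones contributes at least $1+3+\dots+(2u-1)=u^2$ to the last sum. Equality holds exactly when its ones lie in the columns with $b<u$. Both matrices are therefore determined. Their column sums are $|\{y:u(y)>b(z)\}|$ and $|\{y:u'(y)>b(z)\}|$. So there is one solution if $u$ and $u'$ take the same multiset of values, and none otherwise.

**Tilings.** Number the tiles $0,\dots,K-1$, and take $n=9KL^2$. A row with $a<L^2$ represents cell $a$ of the grid, in row-major order.

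Each row stores three tiles $\lambda,\lambda_1,\lambda_L$. Their bits are held in registers restricted to the values 0 and $n$, so that the bits determine the matrices. Force $\lambda=0$ when $a\ge L^2$. For $j\in\{1,L\}$, force $\lambda_j=0$ when $a\ge L^2-j$, and compare the multisets of

$$[\,j\le a<L^2\,](1+Ka+\lambda)\qquad\text{and}\qquad[\,a<L^2-j\,](1+K(a+j)+\lambda_j).$$

They are equal exactly when $\lambda_j$ at cell $a$ equals $\lambda$ at cell $a+j$, for all $a<L^2-j$.

Each cell now stores the tiles to its right and below it. Compatibility and the prescribed first row are conditions on these tiles and on a fixed number of threshold bits of $a$ and of $a\bmod L$. They can therefore be written as polynomial equations of bounded degree.

Every tiling gives the same positive number of solutions. This number is $(n!)^2$, for the two bijections, times a product of coefficients $\binom nu$, one for each identifier and each register whose value $u$ it determines. It is computable in polynomial time, and dividing by it gives the number of tilings. □

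### B.2 From Moments to the Chain Model

Fix $c$ and $e$ as in Lemma 2. In the chain model of Example 4, let $S$ have range $\{0,1\}^c$. Let $R$ and $T$ have range

$$\Omega=\{\bot\}\cup\{(\alpha,\beta):1\le|\alpha|\le e,\ 0\le\beta\le\alpha\}.$$

Give the domains of $Y,Z$ size $n$, and those of $X,W$ size $N$.

**Lemma 3.** *Computing the count table of this model from $n$ and $N$ in unary is #P₁-hard.*

*Proof.* We use interpolation in the manner of [16]. An assignment to $S$ is a $c$-tuple of matrices. With indeterminates $\xi$ and $t_\alpha$, give $R(x,y)=\bot$ the weight 1, and give $R(x,y)=(\alpha,\beta)$ the weight

$$t_\alpha\,(-1)^{|\alpha|-|\beta|}\binom\alpha\beta\,\xi^{\beta\cdot d(y)}.$$

Weight $T(z,w)$ in the same way, with indeterminates $t'_\alpha$ and with $d'(z)$.

The counts determine the product of these weights. Indeed, the number of pairs with $R(x,y)=\rho$ is $\frac1n\sum_\sigma n_{\phi_1,(\rho,\sigma)}$. The sum of $d(y)$ over these pairs is $\sum_\sigma n_{\phi_1,(\rho,\sigma)}\,\sigma$. The same holds for $T$. From the count table we therefore obtain the polynomial

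$$\sum_S\prod_y\Big(1+\sum_\alpha t_\alpha\prod_j(\xi^{d_j(y)}-1)^{\alpha_j}\Big)^N\prod_z\Big(1+\sum_\alpha t'_\alpha\prod_j(\xi^{d'_j(z)}-1)^{\alpha_j}\Big)^N.$$

Replace $t_\alpha$ by $t_\alpha/(\xi-1)^{|\alpha|}$, and likewise $t'_\alpha$. The result is still a polynomial. At $\xi=1$ it equals $\sum_S(1+\Psi_S)^N$, where

$$1+\Psi_S=\prod_y\Big(1+\sum_\alpha t_\alpha d(y)^\alpha\Big)\prod_z\Big(1+\sum_\alpha t'_\alpha d'(z)^\alpha\Big).$$

The polynomial $\Psi_S$ has no constant term, and its linear part is $\sum_\alpha(m_\alpha t_\alpha+m'_\alpha t'_\alpha)$. Consider a monomial $\prod_\alpha t_\alpha^{l_\alpha}(t'_\alpha)^{l'_\alpha}$ of total degree $l$. Expanding $(1+\Psi_S)^N=\sum_j\binom Nj\Psi_S^j$ shows that the coefficient of this monomial is a polynomial in $N$ of degree at most $l$. In that polynomial, the coefficient of $N^l$ is

$$\sum_S\prod_\alpha\frac{m_\alpha^{l_\alpha}\,(m'_\alpha)^{l'_\alpha}}{l_\alpha!\;l'_\alpha!}.$$

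We find it by interpolation from $N=1,\dots,l+1$.

There is a fixed number of moments, and each is an integer in $[0,n^{e+1}]$. Let each exponent range over the same integers. The resulting sums determine the moment table through a linear system of polynomial size. Its matrix is a tensor product of invertible Vandermonde matrices. Lemma 2 completes the proof. □

### B.3 From the Chain Model to a Fork

Let $y$ and $z$ escape from each other at an atom $A$ of $G$. The first walk ends in an atom $B$ that contains $y$ and some $x\notin sc(A)$, but not $z$. The second ends in an atom $B'$ that contains $z$ and some $w\notin sc(A)$, but not $y$. Rename the second walk so that the two walks share no anonymous object outside $sc(A)$. Let $O$ be the set of anonymous objects in the walks.

**Labels.** We build a model $G_1$ whose potentials are all 1. Give every predicate of $G$ the range $\Omega\sqcup\{0,1\}^c$, and keep the atoms and constraints of its parfactors.

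For each domain, add a unary predicate $L$ and a parfactor on $L(X)$. The values of $L$ are a blank and the elements of $O$ in that domain. For each edge $E,E'$ of the two walks, read its anonymous objects as logvars, and add a parfactor on $E$, $E'$ and the atoms $L(o)$ of these logvars. The new constraints only exclude named objects.

A regular grounding of an edge parfactor, composed with the grounding that witnesses the edge, gives a regular grounding of a parfactor of $G$. Here the other objects of the witnessing grounding are sent to distinct fresh ones. So $G_1$ has the same core as $G$.

**Simulating the chain.** Given $n$ and $N$, give all domains a common size that leaves at least $2n+2N+|O|$ anonymous objects in each. Call a grounding of an edge parfactor *matching* if it sends each logvar $o$ to an object labelled $o$. The counts of $G_1$ tell whether a world satisfies the following conditions.

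1. Among the anonymous objects, labels $y,z$ occur $n$ times each, labels $x,w$ occur $N$ times each, and every other label in $O$ occurs once.
2. In each matching grounding of a non-final edge, the two atoms of the edge have equal values.
3. In each matching grounding of a final edge, the last atom has a value in $\Omega$, and the preceding atom has a value in $\{0,1\}^c$.

Fix a labelling that satisfies condition 1. A *copy* of an atom of the walks replaces each $o$ by an anonymous object labelled $o$. Distinct atoms have disjoint sets of copies.

The atom $A$ contains neither $x$ nor $w$, so it has exactly one copy for each pair $(y',z')$ of objects labelled $y,z$. Every non-final atom contains $y$ and $z$. Matching groundings of non-final edges connect each of its copies to the copy of $A$ with the same pair $(y',z')$, and they never connect different pairs. Conditions 2 and 3 thus say that all these copies store one arbitrary array $S(y',z')$ with values in $\{0,1\}^c$.

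The copies of $B$ and $B'$ form arbitrary arrays $R(x',y')$ and $T(z',w')$ with values in $\Omega$. The matching groundings of the two final edges correspond to the triples $(x',y',z')$ and $(y',z',w')$. Their counts are exactly the counts of the chain model. All remaining randvars are unconstrained.

Now add the appropriate entries of $T_{G_1}$. Divide by the number of labellings and by the number of assignments to the unconstrained randvars. This gives the count table of the chain model. By Lemma 3, computing $T_{G_1}$ from a common domain size is #P₁-hard.

**Fixed potentials.** Let $n\ge2$ now denote the common domain size. Let $n_1,\dots,n_J$ be the counts of $G_1$, and let $W$ be its number of worlds. Choose a constant $\kappa$ such that always $n_j<n^\kappa$ and $W<2^{n^\kappa}$.

To obtain $G'$, add a Boolean atom $Sw$ without arguments. For each $j$, add a copy of the parfactor to which $n_j$ belongs, extended by the atom $Sw$ and by $\kappa j$ unconstrained logvars that occur in no atom. Its potential is 2 when $Sw$ is true and the other atoms have the values counted by $n_j$. It is 1 otherwise. The core is unchanged, and

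$$W\cdot\frac{\Pr(Sw)}{1-\Pr(Sw)}=\sum_sT_{G_1}(s)\;2^{\sum_{j=1}^Js_jn^{\kappa j}}.$$

Distinct count vectors give exponents that are distinct multiples of $n^\kappa$. Each entry of the table is less than $2^{n^\kappa}$. The entries of $T_{G_1}$ are therefore the digits of this number in base $2^{n^\kappa}$, and can be read from the marginal of $Sw$ in polynomial time. □

## C Transformation from Parfactor Models to Counting Systems

We prove Lemma 1. A *pattern* for a predicate $R$ is an argument tuple made of named objects and logvars, taken up to renaming of the logvars. For each pattern $\pi$, introduce a light predicate $R_\pi$. Its arguments are the distinct logvars of $\pi$, and it has one coordinate for each value of $R$. The proper atoms of the new predicates, over the anonymous objects, correspond one-to-one to the randvars of $G$.

Split the groundings counted by $n_{g,v}$ into cases. A case specifies which logvars take which named objects, and which tied pairs of the remaining logvars are equal. Within a case, the constraint has a fixed truth value and each atom has a fixed pattern.

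A case in which the constraint holds contributes a sum over anonymous objects. Its summand is a product of coordinates of the new atoms and of factors $[X=Y]$ or $1-[X=Y]$, where $X$ and $Y$ are tied. Expand this product, and remove each $[X=Y]$ by identifying the two logvars. This expresses $n_{g,v}$ as a statistic.

We identified logvars only along ties. Hence every regular grounding of a resulting term induces a regular grounding of $g$. Send each ground atom of $R_\pi$, proper or not, to the corresponding ground atom of $R$. This map preserves scopes and adjacency. There are no heavy predicates, so a fork of the system would map to a fork of $G$. The system is therefore nested. □

## References

[1] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

[2] N. Dalvi and D. Suciu. The dichotomy of conjunctive queries on probabilistic structures. In *PODS*, 2007.

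[3] R. de Salvo Braz, E. Amir, and D. Roth. Lifted first-order probabilistic inference. In *IJCAI*, 2005.

[4] R. Freivalds. Fast probabilistic algorithms. In *MFCS*, 1979.

[5] S. M. Kazemi, A. Kimmig, G. Van den Broeck, and D. Poole. New liftable classes for first-order probabilistic inference. In *NIPS*, 2016.

[6] Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515, 2025.

[7] A. Kuusisto and C. Lutz. Weighted model counting beyond two-variable logic. In *LICS*, 2018.

[8] O. Kuželka. Complex Markov logic networks: Expressivity and liftability. In *UAI*, 2020.

[9] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *J. Artif. Intell. Res.*, 70, 2021.

[10] B. Milch, L. S. Zettlemoyer, K. Kersting, M. Haimes, and L. P. Kaelbling. Lifted probabilistic inference with counting formulas. In *AAAI*, 2008.

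[11] D. Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[12] H. J. Ryser. Combinatorial properties of matrices of zeros and ones. *Canad. J. Math.*, 9, 1957.

[13] N. Taghipour, J. Davis, and H. Blockeel. First-order decomposition trees. In *NIPS*, 2013.

[14] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis, and H. Blockeel. Lifted variable elimination: A novel operator and completeness results. arXiv:1208.3809, 2012. See also: Completeness results for lifted variable elimination, in *AISTATS*, 2013.

[15] J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, and O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

[16] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 8(3), 1979.

[17] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*, 2011.

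[18] G. Van den Broeck, W. Meert, and A. Darwiche. Skolemization for weighted first-order model counting. In *KR*, 2014.
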